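\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\pstar{\mathcal P^*}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Flow}{Flow}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Krein--Rutman Theorem for Stochastic Chains\\ with Bounded Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend two eigenvector assertions of the Krein--Rutman theorem, positivity and uniqueness, to time-varying Markov operators on a standard Borel probability space. Each operator is assumed to consist of a self-weight of at most $1-\eps$ and an integral kernel bounded by $M$. We prove that such a chain has a uniformly positive absolute probability sequence if and only if it is reciprocal, meaning that every moving set of agents gives and receives comparable total weight. The lower bound is $e^{-CM}$, where $C$ depends only on $\eps$ and the reciprocity constant, and not on the number of agents. For reciprocal chains of this kind, we show that uniqueness is equivalent to an infinite flow condition, and that a minimum cut determines the consensus time up to dimension-free factors. The exponent has the optimal order in $M$, and the characterization of positivity fails if boundedness of the kernels is weakened to compactness or to $L^q$ bounds with $q<\infty$. We also treat continuous time, and give applications to large networks and to a continuum of agents.
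\end{abstract}

\section{Introduction}

The Perron--Frobenius theorem deduces the positivity and uniqueness of a principal eigenvector from the pattern of a non-negative matrix. Jentzsch~\cite{J} and Krein and Rutman~\cite{KR} carried these conclusions to integral operators and to compact positive operators. Their results are what one uses when a population is modeled as a continuum.

For time-varying stochastic matrices, the role of the eigenvector is played by Kolmogorov's absolute probability sequence~\cite{Kol}, which records the long-run influence of each agent. Parasnis, Franceschetti and Touri~\cite{PFT} proved that a strongly aperiodic chain of $n\times n$ matrices has a uniformly positive absolute probability sequence exactly when it is \emph{approximately reciprocal}. Thus a property of arbitrarily long products can be read from sums of entries. They proposed the connection with the Krein--Rutman theorem as a direction for further work.

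Their proof is an induction on $n$, and its lower bound degenerates as $n$ grows. Some degeneration is unavoidable: along a path of $n$ agents, a bias of a factor two on every link multiplies to a factor $2^{n-1}$. It is therefore unclear whether reciprocity says anything about a large or infinite population.

We show that it does, provided that each agent spreads a fixed fraction of its weight over a fixed fraction of the population. Precisely, we consider Markov operators made of a self-weight of at most $1-\eps$ and a kernel bounded by $M$, and we call their sequences \emph{bounded chains}. Our contributions are the following.
\begin{enumerate}
\item A bounded chain has a uniformly positive absolute probability sequence if and only if it is reciprocal (Theorem~\ref{thm:pos}). The lower bound is $e^{-CM}$, with $C$ depending only on $\eps$ and the reciprocity constant. No connectivity or minorization is assumed.
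\item For a bounded reciprocal chain, the contraction over any time interval is bounded on both sides in terms of a minimum cut, with dimension-free constants (Theorem~\ref{thm:rate}). The absolute probability sequence is unique if and only if every proper jet has infinite flow (Theorem~\ref{thm:uniq}).
\item The exponent cannot be $o(M)$, and neither of the two bounds defining a bounded chain can be dropped (Section~\ref{sec:sharp}). In particular, compactness, which suffices in the static theory, does not suffice here.
\item Both characterizations hold in continuous time when the interaction kernel is bounded above and its row integrals are bounded below (Theorem~\ref{thm:ct}).
\end{enumerate}

Section~\ref{sec:prelim} contains the definitions, Section~\ref{sec:main} the main results, and Section~\ref{sec:app} the applications, including the recovery of the discrete-time theorems of~\cite{PFT}. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

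\textit{Related Works:} Touri and Nedi\'c~\cite{TN} studied the class $\pstar$ of chains with a uniformly positive absolute probability sequence, showed that it contains the strongly aperiodic cut-balanced chains, and used the variance as a Lyapunov function. Hendrickx and Tsitsiklis~\cite{HT} and Martin and Hendrickx~\cite{MH} proved convergence under instantaneous and non-instantaneous reciprocity. Bolouki and Malham\'e~\cite{BM} deduced from Sonin's decomposition--separation theorem~\cite{Son} that a chain in $\pstar$ is ergodic if and only if it has infinite jet-flow. Theorem~\ref{thm:uniq} extends their criterion. Saloff-Coste and Z\'u\~niga~\cite{SZ} use a property close to $\pstar$, called stability, as a hypothesis for quantitative bounds. All these works concern finitely many states.

In infinite dimension, non-stationary Perron--Frobenius theorems are usually derived from Birkhoff's contraction principle; see Climenhaga and Hemenway~\cite{CH} for a recent general version. That approach needs products of a fixed length to have uniformly bounded projective diameter. The chains considered here may stay disconnected for arbitrarily long periods, or forever.

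We borrow Hoffman's circulation theorem~\cite{Hof}, the idea of Lov\'asz and Simonovits~\cite{LS} of tracking the extreme mass of sets of each size, Sonin's use of martingale level sets~\cite{Son}, and the standard proof of Cheeger's inequality~\cite{LaS}. The main new step is the comparison principle of Proposition~\ref{prop:comp}.

\textbf{Terms and Notation:} Throughout, $(X,m)$ is a standard Borel probability space whose points $\alpha,\beta$ are called agents. All sets and functions are measurable, and $\bar B:=X\setminus B$. A kernel $A$ acts on functions by $Af(\alpha)=\int A(\alpha,d\beta)f(\beta)$ and on measures by $\nu A=\int\nu(d\alpha)A(\alpha,\cdot)$. Inequalities between measures or kernels hold on every set. We write $|\nu|$ for the mass of $\nu$, $\nu|_B$ for its restriction, and $\|f\|_\infty$ for the supremum of $|f|$.

A \emph{stochastic chain} is a sequence $\{A(k)\}_{k\ge0}$ of Markov kernels. It drives the dynamics $x(k+1)=A(k)x(k)$. We set $A(k_1:k_0):=A(k_1-1)\cdots A(k_0)$. The measure $Q_k(d\alpha,d\beta):=m(d\alpha)A(k)(\alpha,d\beta)$ gives the weight $Q_k(B,B')$ that the set $B$ places on the set $B'$ at time $k$.

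\section{Preliminaries}\label{sec:prelim}

\begin{definition}[\textbf{Bounded Chain}]
Let $M\ge1$ and $\eps\in(0,1]$. A stochastic chain is \emph{$(M,\eps)$-bounded} if, for all $k$,
\[
A(k)(\alpha,d\beta)=s_k(\alpha)\,\delta_\alpha(d\beta)+a_k(\alpha,\beta)\,m(d\beta),\qquad 0\le s_k\le1-\eps,\quad 0\le a_k\le M.
\]
We call the two terms the \emph{holding part} and the \emph{integral part}.
\end{definition}

Every chain of $n\times n$ stochastic matrices is $(n,1)$-bounded for the uniform measure $m$. The cases of interest here are those in which $X$ is infinite or $M$ is much smaller than $n$.

\begin{definition}[\textbf{Absolute Probability Sequence and Class $\pstar$}~\cite{Kol,TN}]
Probability measures $\{\pi(k)\}_{k\ge0}$ form an \emph{absolute probability sequence} if $\pi(k+1)A(k)=\pi(k)$ for all $k$. The sequence is \emph{uniformly positive} if $\pi(k)\ge pm$ for some $p>0$ and all $k$. Class $\pstar$ consists of the chains that have such a sequence.
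\end{definition}

For a bounded chain we have $\pi(k)\le(1-\eps)\pi(k+1)+Mm$. Iterating shows that every absolute probability sequence satisfies
\begin{equation}\label{eq:upper}
\pi(k)\le(M/\eps)\,m .
\end{equation}

\begin{definition}[\textbf{Ergodicity}]
Let
\[
\tau(k_1:k_0):=\sup_{\alpha,\alpha',B}\big|A(k_1:k_0)(\alpha,B)-A(k_1:k_0)(\alpha',B)\big|.
\]
The chain is \emph{ergodic} if $\tau(k:k_0)\to0$ as $k\to\infty$ for every $k_0$.
\end{definition}

\begin{definition}[\textbf{Jets, Flows and Cuts}]
A \emph{jet} is a sequence $S=\{S(k)\}$ of subsets of $X$. Its flow at step $k$ is
\[
\Flow_k(S):=Q_k\big(S(k+1),\bar S(k)\big)+Q_k\big(\bar S(k+1),S(k)\big)\in[0,1].
\]
It has \emph{infinite flow} if $\sum_k\Flow_k(S)=\infty$. Put $\rho:=\eps/(2M)$. A set $B$ is \emph{proper} if $\rho\le m(B)\le1-\rho$, and a jet is proper if all its sets are. For $k_0\le k_1$, let
\[
\Cut(k_0,k_1):=\inf\Big\{\sum_{k=k_0}^{k_1-1}\Flow_k(S):\ S(k_0),\dots,S(k_1)\text{ proper}\Big\}.
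\]
If $X$ has no proper set, we put $\Cut(k_0,k_1):=k_1-k_0$.
\end{definition}

Restricting and concatenating jets gives, for $k_0\le k<k_1$,
\begin{equation}\label{eq:add}
\Cut(k_0,k)+\Cut(k,k_1)\le\Cut(k_0,k_1)\le\Cut(k_0,k)+1+\Cut(k+1,k_1).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Discrete Time}

We call a jet \emph{terminating} if $S(k)=\emptyset$ for all large $k$.

\begin{definition}[\textbf{Reciprocity}]\label{def:rec}
For a terminating jet $S$, let
\[
\Out(S):=m(S(0))+\sum_{k\ge0}Q_k\big(S(k+1),\bar S(k)\big),\qquad
\In(S):=\sum_{k\ge0}Q_k\big(\bar S(k+1),S(k)\big).
\]
For $K\ge1$, the chain is \emph{$K$-reciprocal} if $\Out(S)\le K\In(S)$ and $\In(S)\le K\Out(S)$ for every terminating jet. It is \emph{reciprocal} if this holds for some $K$.
\end{definition}

The condition involves only sums of weights. For strongly aperiodic matrices it is equivalent to the approximate reciprocity of~\cite{PFT}; see Section~\ref{sec:finite}. Its necessity follows from the telescoping argument used there.

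\begin{proposition}[\textbf{Necessity of Reciprocity}]\label{prop:nec}
If an $(M,\eps)$-bounded chain has an absolute probability sequence with $\pi(k)\ge pm$, where $p>0$, then it is $M/(\eps p)$-reciprocal.
\end{proposition}

\begin{proof}
Let $Q_k^\pi(d\alpha,d\beta):=\pi(k+1)(d\alpha)A(k)(\alpha,d\beta)$. Then
\[
\pi(k+1)(S(k+1))-\pi(k)(S(k))=Q_k^\pi\big(S(k+1),\bar S(k)\big)-Q_k^\pi\big(\bar S(k+1),S(k)\big).
\]
Summing over $k$ shows that $\Out(S)$ and $\In(S)$ become equal when $m(S(0))$ and $Q_k$ are replaced by $\pi(0)(S(0))$ and $Q_k^\pi$. By \eqref{eq:upper}, this replacement multiplies each term by a factor in $[p,M/\eps]$.
\end{proof}

The converse takes two steps. The first is a form of Hoffman's theorem. It says that a bounded reweighting of a reciprocal chain transports measures comparable to $m$.

\begin{lemma}\label{lem:hof}
Let the chain be bounded and $K$-reciprocal, and let $T\ge1$. There are probability measures $\mu(0),\dots,\mu(T)$ and Markov kernels $F(k)(\alpha,d\beta)=w_k(\alpha,\beta)A(k)(\alpha,d\beta)$, $0\le k<T$, such that
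\[
\mu(k+1)F(k)=\mu(k),\qquad K^{-1}m\le\mu(k)\le Km,\qquad K^{-1}\le w_k\le K .
\]
\end{lemma}

The proof is in Appendix~\ref{app:aux}. The second step undoes the reweighting. A term-by-term comparison would lose a factor $K$ at every time step. The next result shows that the total loss is bounded, however long the product is.

\begin{proposition}[\textbf{Comparison Principle}]\label{prop:comp}
Let $L,H\ge1$. For $0\le t<T$, let $P_t=P_t^0+P_t^1$ and $F_t=F_t^0+F_t^1$ be Markov kernels, each written as a sum of two non-negative kernels. Let $\mu_0,\dots,\mu_T$ be probability measures with $\mu_tF_t=\mu_{t+1}$. Suppose that for all $t$ and $\alpha$:
\begin{itemize}
\item[(C1)] $L^{-1}F_t^i\le P_t^i\le LF_t^i$ for $i=0,1$;
\item[(C2)] $F_t^1(\alpha,\cdot)\le H\mu_{t+1}$ and $P_t^1(\alpha,\cdot)\le H\mu_{t+1}$;
\item[(C3)] $F_t^0(\alpha,X)\le\frac18$, \ $\mu_tF_t^0\le\frac18\mu_{t+1}$, and $\mu_tP_t^0\le\frac18\mu_{t+1}$.
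\end{itemize}
Then $\mu_0P_0\cdots P_{t-1}\ge\exp\big(-768\,LH\ln(2L)\big)\,\mu_t$ for all $t\le T$.
\end{proposition}

Proposition~\ref{prop:comp} is proved in Appendix~\ref{app:comp}.

\begin{theorem}[\textbf{An Analog of the Positivity Assertion of the Krein--Rutman Theorem}]\label{thm:pos}
An $(M,\eps)$-bounded chain belongs to Class $\pstar$ if and only if it is reciprocal. If it is $K$-reciprocal, it has an absolute probability sequence satisfying
\[
e^{-CM}\,m\le\pi(k)\le(M/\eps)\,m\qquad\text{for all }k,
\]
where $C$ depends only on $K$ and $\eps$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:nec} and \eqref{eq:upper}, it remains to construct a sequence with the stated lower bound. Let $r\ge1$ be the least integer with $K^2(1-\eps/K)^r\le\frac18$. Apply Lemma~\ref{lem:hof} with $T$ a multiple of $r$. Multiplying the two parts of $A(k)$ by $w_k$ defines the two parts of $F(k)$. The integral part of $F(k)$ has mass at least $\eps/K$, so the holding parts of both kernels are at most $1-\eps/K$.

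We group the steps into blocks and index them backward in time:
\[
\mu_t:=\mu(T-tr),\qquad P_t:=A(T-tr:T-tr-r),\qquad F_t:=F(T-tr:T-tr-r).
\]
Expand each product into $2^r$ terms. Let $P_t^0$ and $F_t^0$ be the terms made only of holding parts, and let $P_t^1$ and $F_t^1$ be the sums of the others. Then (C1) holds with $L=K^r$. Grouping terms by their last integral factor gives $P_t^1(\alpha,\cdot)\le rMm$ and $F_t^1(\alpha,\cdot)\le rKMm$, so (C2) holds with $H=rK^2M$. Condition (C3) follows from the choice of $r$ and $\mu_t\le K^2\mu_{t+1}$.

Put $\nu^T(k):=\mu(T)A(T:k)$. Proposition~\ref{prop:comp} bounds $\nu^T(k)$ from below when $r$ divides $k$. At the other times we use $A(k)\ge F(k)/K$ fewer than $r$ times. Hence, for all $k\le T$,
\[
\nu^T(k)\ge K^{-r-1}\exp\big(-768\,rK^{r+2}M\ln(2K^r)\big)\,m\ge e^{-CM}m .
\]
Also $\nu^T(k)\le(K+M/\eps)m$, by the recursion that gave \eqref{eq:upper}. A diagonal argument provides a sequence $T\to\infty$ along which the density of $\nu^T(k)$ converges weakly in $L^2(m)$ for every $k$. Since $A(k)$ acts boundedly on densities in $L^2(m)$, the limits form an absolute probability sequence, and they retain the lower bound.
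\end{proof}

We turn to uniqueness and rates. For the rest of this subsection, the chain is $(M,\eps)$-bounded and $K$-reciprocal, and $\pi(k)\ge pm$ is the sequence of Theorem~\ref{thm:pos}, with $p=e^{-CM}$. Let $\{Z_k\}_{k\ge0}$ be the Markov process in which $Z_k$ has law $\pi(k)$ and, given $Z_{k+1},Z_{k+2},\dots$, has law $A(k)(Z_{k+1},\cdot)$. The probability of crossing a jet at step $k$ is
\[
\chi_k(S):=\Pr\big(\one_{S(k+1)}(Z_{k+1})\ne\one_{S(k)}(Z_k)\big),
\]
and it satisfies
\begin{equation}\label{eq:chi}
p\Flow_k(S)\le\chi_k(S)\le(M/\eps)\Flow_k(S).
\end{equation}
We also have the implication
\begin{equation}\label{eq:proper}
\chi_k(S)<\tfrac\eps2\,\pi(k+1)(S(k+1))\quad\Longrightarrow\quad m(S(k))\ge\rho .
\end{equation}
Indeed, its hypothesis yields an $\alpha$ with $1-\eps/2<A(k)(\alpha,S(k))\le1-\eps+Mm(S(k))$.

The next two lemmas, proved in Appendix~\ref{app:aux}, turn information about long products into jets.

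\begin{lemma}\label{lem:round}
Let $\delta_0:=p\rho/6$ and $C_1:=130/\eps$. Suppose that $k_0<k_1$ and
\[
\delta:=\Pr\big(\one_{B_0}(Z_{k_0})\ne\one_{B_1}(Z_{k_1})\big)\le\delta_0 .
\]
Then there is a jet with $S(k_0)=B_0$, $S(k_1)=B_1$ and $\sum_{k=k_0}^{k_1-1}\chi_k(S)\le C_1\delta$.
\end{lemma}

\begin{lemma}\label{lem:tail}
For every event $E$ in $\mathcal T:=\bigcap_k\sigma(Z_k,Z_{k+1},\dots)$ there is a jet of finite flow such that $\one_{S(k)}(Z_k)\to\one_E$ almost surely. If $\Pr(E)>0$, then $m(S(k))\ge\rho$ for all large $k$. If $0<\Pr(E)<1$, the jet can be chosen proper.
\end{lemma}

\begin{theorem}[\textbf{An Analog of the Spectral Gap}]\label{thm:rate}
For every $(M,\eps)$-bounded $K$-reciprocal chain and all $k_0<k_1$,
\[
1-C'\Cut(k_0,k_1)\le\tau(k_1:k_0)\le C'e^{-c\Cut(k_0,k_1)},
\]
where $c>0$ and $C'\ge1$ depend only on $M$, $\eps$ and $K$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} The bound is trivial if there is no proper set. Otherwise, let $S$ be proper on $[k_0,k_1]$, with total flow $\phi$ there. A crossing occurs with probability at most $M\phi/\eps$, and both $S(k_1)$ and its complement have $\pi(k_1)$-measure at least $p\rho$. So $A(k_1:k_0)(\alpha,S(k_0))$ is at least $1-M\phi/(\eps p\rho)$ for some $\alpha$, and at most $M\phi/(\eps p\rho)$ for another. Take the infimum over $S$.

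\emph{Contraction over one interval.} Let $c_1:=\min\{\delta_0,\,p/C_1,\,\eps/(4C_1)\}$, and suppose that $\Cut(i,j-1)\ge1$. We claim that, for all sets $B_0$ and $B_1$,
\begin{equation}\label{eq:cond}
\Pr\big(\one_{B_0}(Z_i)\ne\one_{B_1}(Z_j)\big)\ge c_1q,\qquad q:=\min\{\pi(j)(B_1),\pi(j)(\bar B_1)\}.
\end{equation}
If not, Lemma~\ref{lem:round} gives a jet on $[i,j]$ with $\sum_k\chi_k(S)<\min\{p,\eps q/4\}$. Every $S(k)$ and $\bar S(k)$ then has $\pi(k)$-measure at least $q/2$. By \eqref{eq:proper}, applied to the jet and its complement, $S(i),\dots,S(j-1)$ are proper. By \eqref{eq:chi} their total flow is less than $1$, a contradiction.

Let $x(k)$ be a bounded solution of the dynamics. Put $f:=x(i)(Z_i)$ and $g:=x(j)(Z_j)=\E[f\mid Z_j]$, and subtract a constant so that $0$ is a median of $g$. Apply \eqref{eq:cond} to the level sets $\{f_\pm^2>y\}$ and $\{g_\pm^2>y\}$, integrate over $y>0$, and add the two results. This gives
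\[
c_1\|g\|_2^2\le\E\big[|f-g|(|f|+|g|)\big]\le\|f-g\|_2\big(2\|g\|_2+\|f-g\|_2\big).
\]
Thus $\|f-g\|_2\ge c_1\|g\|_2/3$, and
\begin{equation}\label{eq:var}
\Var f=\Var g+\|f-g\|_2^2\ge(1+c_1^2/9)\Var g .
\end{equation}

\emph{Upper bound.} Starting at $k_0$, form consecutive intervals $[i,j]$, each as short as possible subject to $\Cut(i,j-1)\ge1$. If exactly $\ell$ of them are contained in $[k_0,k]$, then \eqref{eq:add} gives $\Cut(k_0,k)\le3\ell+2$. Fix a set $B$, and let $y(k):=A(k:k_0)\one_B-\pi(k_0)(B)$, which has mean zero under $\pi(k)$. Its variance is non-increasing, so \eqref{eq:var} yields
\[
\|y(k)\|_{L^2(\pi(k))}\le C_2e^{-c\Cut(k_0,k)}
\]
for constants $C_2$ and $0<c\le\eps/2$. Since the chain is bounded,
\begin{equation}\label{eq:smooth}
\|y(k+1)\|_\infty\le(1-\eps)\|y(k)\|_\infty+(M/p)\|y(k)\|_{L^2(\pi(k))}.
\end{equation}
The cut grows by at most $1$ per step. Hence $u_k:=e^{c\Cut(k_0,k)}\|y(k)\|_\infty$ satisfies $u_{k_0}\le1$ and $u_{k+1}\le e^{-\eps/2}u_k+e^cC_2M/p$. So $u_k$ is bounded by a constant that depends only on $M,\eps,K$. Finally, $\tau(k:k_0)\le2\sup_B\|y(k)\|_\infty$.
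\end{proof}

\begin{theorem}[\textbf{An Analog of the Uniqueness Assertion of the Krein--Rutman Theorem}]\label{thm:uniq}
For a bounded reciprocal chain, the following are equivalent:
(a) every proper jet has infinite flow;
(b) $\Cut(0,k)\to\infty$;
(c) the chain is ergodic;
(d) the absolute probability sequence is unique.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(c). By Lemma~\ref{lem:tail}, $\mathcal T$ is trivial. Fix $j>k_0$, and let $\sigma_k(f)$ be the standard deviation of $A(k:j)f$ under $\pi(k)$. This is a seminorm bounded by $\|f\|_{L^2(\pi(j))}$. By reverse martingale convergence, $\sigma_k(f)\to0$ for each $f$. The convergence is therefore uniform on totally bounded subsets of $L^2(\pi(j))$.

Now $A(j:k_0)$ is the sum of a holding part of size at most $(1-\eps)^{j-k_0}$ and an integral operator with a bounded kernel. The latter is compact on $L^2(m)$. Using \eqref{eq:upper}, we obtain
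\[
\limsup_{k\to\infty}\ \sup_B\ \sigma_k\big(A(j:k_0)\one_B\big)\le(1-\eps)^{j-k_0}.
\]
The quantity under the supremum is $\|y(k)\|_{L^2(\pi(k))}$, with $y(k)$ as in the previous proof. As $j$ is arbitrary, it tends to zero uniformly in $B$. Then \eqref{eq:smooth} gives (c).

(c)$\Rightarrow$(d). Any two absolute probability sequences satisfy $|\pi(k_0)(B)-\pi'(k_0)(B)|\le\tau(k:k_0)$ for all $k>k_0$.

(d)$\Rightarrow$(a). Suppose that a proper jet $S$ has finite flow. By \eqref{eq:chi} and the Borel--Cantelli lemma, $\one_{S(k)}(Z_k)\to\one_E$ almost surely for some $E\in\mathcal T$, and $p\rho\le\Pr(E)\le1-p\rho$. The laws of $Z_k$ given $E$ form an absolute probability sequence, and so do the laws given its complement. They differ, since the masses they assign to $S(k)$ tend to $1$ and $0$.

Finally, (b) clearly implies (a). Under (c), the lower bound of Theorem~\ref{thm:rate} gives infinitely many consecutive intervals with cut at least $1/(2C')$. Then (b) follows from \eqref{eq:add}.
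\end{proof}

\subsection{Interpretation and Sharpness of the Main Results}\label{sec:sharp}

\begin{enumerate}
\item \textit{Robustness:} If the weights of two chains agree within a factor $L$ and one is $K$-reciprocal, then the other is $KL^2$-reciprocal. So, among bounded chains, membership in $\pstar$ depends only on the orders of magnitude of the weights. Also, by the proof of Proposition~\ref{prop:nec}, any chain that preserves $m$ is $1$-reciprocal.

\item \textit{Consensus Time:} Let $T_{\rm cons}$ be the least $\ell\ge1$ such that $\tau(k+\ell:k)\le\frac12$ for all $k$. Let $T_{\rm cut}$ be the least $\ell$ such that $\Cut(k,k+\ell)\ge1$ for all $k$. For a bounded reciprocal chain, Theorem~\ref{thm:rate} and \eqref{eq:add} show that each of these is at most a constant times the other. The constant depends only on $M,\eps,K$.

\item \textit{Effective Number of Agents:} The parameter $M$ takes the place of $n$, and the exponential dependence on it is necessary. On a path of $n=\lfloor M\rfloor$ agents, let $a_{i,i-1}=\frac12$ and $a_{i,i+1}=\frac14$, with the remaining weight on the diagonal. This static chain is $(M,1)$-bounded. It is within a factor $2$ of the symmetric chain with link weights $\frac14$, so it is $4$-reciprocal. Its only absolute probability sequence is its stationary law, whose density at agent $n$ is at most $n2^{1-n}$.
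\end{enumerate}

One might expect compactness to be enough in Theorem~\ref{thm:pos}, as it is in the static theory. The next result rules this out, together with every integrability condition of the form below.

\begin{proposition}[\textbf{Both Bounds Are Needed}]\label{prop:sharp}
Let $\Psi:[0,\infty)\to[0,\infty)$ be non-decreasing. There is a $4$-reciprocal chain on a countable space that does not belong to $\pstar$, although $s_k=0$,
\[
\sup_{k,\alpha}\int\Psi\big(a_k(\alpha,\beta)\big)\,m(d\beta)<\infty,
\]
and all the measures $A(k)(\alpha,\cdot)$ lie in one set that is compact in total variation. There is also a $4$-reciprocal chain outside $\pstar$ with $a_k\le1$ and holding parts not bounded away from $1$.
\end{proposition}

\begin{proof}
Let $X=\{u,v,1,2,\dots\}$. Choose positive masses $m_i=m(\{i\})$ with $m_1=\frac1{16}$, $m_{i+1}\le m_i^2$ and $m_{i+1}\Psi(1/m_i)\le1$. Split the remaining mass equally between $u$ and $v$, so that each has mass $m_0\ge\frac13$. For $j\ge2$, define a kernel $F^{(j)}$ that moves the mass $m$ as follows:
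\begin{itemize}
\item $u$ sends $m_i$ to $i$ for $i=1$ and for every $i>j$, and keeps the rest;
\item each $i<j$ sends $m_{i+1}$ to $i+1$ and the rest to $u$;
\item $j$ sends everything to $v$, and each $i>j$ sends everything to $u$;
\item $v$ sends $m_j$ to $u$ and keeps the rest.
\end{itemize}
Then $mF^{(j)}=m$. Obtain $A^{(j)}$ by halving the probability of $i\to i+1$ for $1\le i<j$ and adding the difference to that of $i\to u$. The two kernels agree within a factor $2$, so every sequence of the $A^{(j)}$ is $4$-reciprocal.

All densities of $A^{(j)}$ are at most $3$, except that of $i\to i+1$, which is $1/(2m_i)$. The integral of $\Psi$ is therefore at most $\Psi(3)+1$. Each row gives a state $i\ge2$ probability at most $3m_i+m_{i-1}$. This bound is summable, which proves the compactness assertion.

Under $A^{(j)}$, the probability of being at $u$ after two steps is bounded below uniformly in the initial state. So the powers of $A^{(j)}$ converge uniformly to a stationary law $\pi^{(j)}$. The balance equations give
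\[
\pi^{(j)}(v)\,\frac{m_j}{m_0}=\pi^{(j)}(j)=\pi^{(j)}(u)\,2^{1-j}\,\frac{m_j}{m_0},
\]
so $\pi^{(j)}(v)\le2^{1-j}$. Use $A^{(2)},A^{(3)},\dots$ on successive, sufficiently long time intervals. At the start of the interval of $A^{(j)}$, every absolute probability sequence gives $v$ mass at most $2^{2-j}$. Hence the chain is not in $\pstar$.

For the last assertion, replace $A^{(j)}$ by $(1-h_j)\mathrm{Id}+h_jA^{(j)}$, and likewise $F^{(j)}$, with $h_j>0$ so small that the integral part has density at most $1$. The stationary laws and the comparison within a factor $2$ are unchanged, and the same argument applies.
\end{proof}

\subsection{Continuous Time}

We first rewrite reciprocity for chains that are \emph{strongly aperiodic}, meaning that $A(k)(\alpha,\{\alpha\})\ge\gamma>0$ for all $k$ and $\alpha$. For a jet $S$, let
\begin{gather*}
O(S):=\sum_kQ_k\big(S(k),\bar S(k)\big),\qquad I(S):=\sum_kQ_k\big(\bar S(k),S(k)\big),\\
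R(S):=m(S(0))+\sum_km\big(S(k+1)\triangle S(k)\big).
\end{gather*}
We call $R(S)$ the \emph{turnover} of the jet.

\begin{lemma}\label{lem:turn}
A strongly aperiodic chain is reciprocal if and only if there is a $K'$ such that
\begin{equation}\label{eq:turn}
O(S)\le K'\big(I(S)+R(S)\big)\quad\text{and}\quad I(S)\le K'\big(O(S)+R(S)\big)
\end{equation}
for all terminating jets. Each of $K$ and $K'$ is bounded in terms of the other and $\gamma$. Moreover, an arbitrary jet has finite flow if and only if $O(S)+I(S)+R(S)<\infty$.
\end{lemma}

\begin{proof}
Replacing $S(k+1)$ by $S(k)$ in the first argument of $Q_k$ changes its value by at most $m(S(k+1)\triangle S(k))$. Hence $|\Out-O|\le R$ and $|\In-I|\le R$. For a terminating jet, telescoping gives
\[
m(S(0))+\sum_km\big(S(k+1)\setminus S(k)\big)=\sum_km\big(S(k)\setminus S(k+1)\big)=R/2 .
\]
So $\Out$ and $\In$ are both at least $\gamma R/2$. It follows that $\Out\le O+R\le(1+4/\gamma)\Out$, and likewise for $\In$ and $I+R$. This proves the equivalence. The last assertion follows from the same replacement and $\Flow_k(S)\ge\gamma\,m(S(k+1)\triangle S(k))$.
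\end{proof}

Now consider the dynamics
\begin{equation}\label{eq:ct}
\partial_tx(t,\alpha)=\int a(t,\alpha,\beta)\big(x(t,\beta)-x(t,\alpha)\big)\,m(d\beta),
\end{equation}
with transition kernels $\Phi(t,t')$, so that $x(t)=\Phi(t,t')x(t')$. An absolute probability sequence is a family of probability measures with $\pi(t)\Phi(t,t')=\pi(t')$ for $t\ge t'\ge0$. In this setting we define $O(S)$ and $I(S)$ with $Q_k$ replaced by
\[
W_k(B,B'):=\int_k^{k+1}\!\!\int_B\int_{B'}a(t,\alpha,\beta)\,m(d\beta)\,m(d\alpha)\,dt .
\]

\begin{theorem}[\textbf{Continuous-time Analog of Theorems~\ref{thm:pos} and~\ref{thm:uniq}}]\label{thm:ct}
Suppose that $0\le a\le M$ and $\int a(t,\alpha,\beta)m(d\beta)\ge\eps$ for all $t$ and $\alpha$. Then \eqref{eq:ct} has a uniformly positive absolute probability sequence if and only if \eqref{eq:turn} holds for some $K'$ and all terminating jets. In that case, the absolute probability sequence is unique if and only if $O(S)+I(S)+R(S)=\infty$ for every proper jet, where properness is defined with $\rho=(1-e^{-\eps})/(2M)$.
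\end{theorem}

\begin{proof}
As in~\cite{MH,PFT}, we sample the dynamics and put $A(k):=\Phi(k+1,k)$. This is the transition kernel of a jump process run backward from time $k+1$ to time $k$, with jump rates $a(t,\alpha,\beta)m(d\beta)$. The probability of no jump lies in $[e^{-M},e^{-\eps}]$. Decomposing at the last jump shows that the rest of the kernel has density at most $M$. The sampled chain is thus $(M,1-e^{-\eps})$-bounded and strongly aperiodic. Furthermore,
\[
e^{-M}W_k(B,\bar B)\le Q_k(B,\bar B)\le(1+M)W_k(B,\bar B).
\]
The first inequality counts paths with exactly one jump. The second counts all jumps from $B$ to $\bar B$, using that the process started from $m$ has law at most $(1+M)m$ throughout the unit interval.

The absolute probability sequences of the two systems correspond through $\pi(t)=\pi(\lceil t\rceil)\Phi(\lceil t\rceil,t)$, and this measure is at least $e^{-M}\pi(\lceil t\rceil)$. The result now follows from Lemma~\ref{lem:turn} and Theorems~\ref{thm:pos} and~\ref{thm:uniq}.
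\end{proof}

\section{Applications}\label{sec:app}

\subsection{Finitely Many Agents}\label{sec:finite}

Let $X=\{1,\dots,n\}$ with the uniform measure, and take $(M,\eps)=(n,1)$. Approximate reciprocity~\cite{PFT} asks for constants $p_0,b_0>0$ such that
\[
p_0\sum_{k=k_0}^{k_1-1}Q_k(B,\bar B)\le\sum_{k=k_0}^{k_1-1}Q_k(\bar B,B)+b_0
\]
for all $B$ and $k_0<k_1$. This follows from \eqref{eq:turn}, applied to the jet that equals $B$ on $[k_0,k_1-1]$ and is empty elsewhere. Conversely, a terminating jet has at most $nR(S)$ maximal intervals on which it is constant and non-empty. Adding the inequalities for $B$ over these intervals, and separately those for $\bar B$, gives \eqref{eq:turn}.

The proper sets are the non-trivial subsets, and a jet of finite turnover is eventually constant. For strongly aperiodic chains, condition (a) of Theorem~\ref{thm:uniq} therefore says that the infinite flow graph is connected. Thus Theorems~\ref{thm:pos} and~\ref{thm:uniq} contain Theorems~1 and~2 of~\cite{PFT}.

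\subsection{Influence in Large Networks}

\begin{corollary}
Let $A(k)=(a_{ij}(k))$ be $n\times n$ stochastic matrices with $0<\gamma\le a_{ii}(k)\le1-\gamma$ and $a_{ij}(k)\le M/n$ for $i\ne j$. Suppose that they are cut-balanced:
\[
\sum_{i\in B,\,j\notin B}a_{ij}(k)\le K'\sum_{i\notin B,\,j\in B}a_{ij}(k)\qquad\text{for all $B$ and $k$.}
\]
Then there is an absolute probability sequence with
\[
\frac{e^{-CM}}n\le\pi_i(k)\le\frac M{\gamma n}\qquad\text{for all $i$ and $k$,}
\]
where $C$ depends only on $K'$ and $\gamma$. Theorem~\ref{thm:rate} holds for this chain with constants independent of $n$.
\end{corollary}

\begin{proof}
Take the diagonal as the holding part. The chain is then $(M,\gamma)$-bounded and strongly aperiodic, and it satisfies \eqref{eq:turn}. Apply Lemma~\ref{lem:turn} and Theorems~\ref{thm:pos} and~\ref{thm:rate}.
\end{proof}

So in such a network, no schedule of links can reduce the influence of any agent below a fixed fraction of the equal share $1/n$.

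\subsection{Multiple Consensus in a Continuum of Agents}

Cut-balanced systems with finitely many agents converge, given strong aperiodicity in discrete time~\cite{HT,TN}. In a continuum, Hendrickx and Olshevsky~\cite{HO} showed that even symmetric interactions need not make individual opinions converge. For bounded chains the finite conclusion survives.

\begin{corollary}
Let the chain be $(M,\eps)$-bounded, reciprocal and strongly aperiodic. Then $X$ has a partition into at most $2M/\eps$ sets such that every bounded solution of $x(k+1)=A(k)x(k)$ converges almost everywhere to a function that is constant on each set.
\end{corollary}

\begin{proof}
Consider disjoint events $E_1,\dots,E_\ell\in\mathcal T$ of positive probability, with jets $S^1,\dots,S^\ell$ from Lemma~\ref{lem:tail}. Since $\pi(k)\ge pm$, we have $m(S^i(k)\cap S^j(k))\to0$ for $i\ne j$. Hence $\ell\le1/\rho$, and we may take the $E_i$ to be the atoms of $\mathcal T$. By Lemma~\ref{lem:turn} each jet has finite turnover, so $\one_{S^i(k)}\to\one_{X_i}$ almost everywhere for some set $X_i$. These sets partition $X$ up to a null set.

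The reverse martingale $x(k)(Z_k)$ converges in $L^1$ to $\sum_ic_i\one_{E_i}$ for some constants $c_i$. Hence $x(k)\to x^*:=\sum_ic_i\one_{X_i}$ in $L^1(m)$. Finite flow implies $A(k)(\alpha,\bar S^i(k))\to0$ for almost every $\alpha\in X_i$. For these $\alpha$,
\[
A(k)(\alpha,\bar X_i)\le A(k)(\alpha,\bar S^i(k))+Mm\big(S^i(k)\triangle X_i\big)\to0 .
\]
Finally,
\[
|x(k+1)(\alpha)-c_i|\le(1-\eps)|x(k)(\alpha)-c_i|+M\|x(k)-x^*\|_{L^1(m)}+2\|x^*\|_\infty A(k)(\alpha,\bar X_i).
\]
The last two terms tend to zero, so $x(k)(\alpha)\to c_i$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For Markov operators with bounded kernels and self-weights bounded away from one, reciprocity characterizes the existence of a uniformly positive absolute probability sequence. Under reciprocity, flows across moving cuts decide uniqueness and determine the consensus time. The estimates do not depend on the number of agents, and Proposition~\ref{prop:sharp} shows that compactness cannot replace boundedness.

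We have not optimized the dependence of the constants on $K$ and $\eps$. We have also treated only Markov operators on function spaces. The Krein--Rutman theorem covers general cones, and the appropriate form of reciprocity for them is not addressed here.

\appendix
\section*{Appendices}

\section{Proofs of the Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:hof}]
Let $\Theta$ be the set of tuples $(u,\theta_0,\dots,\theta_{T-1})$ of functions with values in $[1,K]$, where $u\in L^2(m)$ and $\theta_k\in L^2(Q_k)$. It is convex and weakly compact. Given a tuple, put $\mu(0):=um$, and let $\mu(k+1)$ and $\mu'(k)$ be the first and second marginals of $\theta_kQ_k$. Both marginals of $Q_k$ are at most $(1+M)m$. So the map sending a tuple to the densities of $\mu(k)-\mu'(k)$, $0\le k<T$, is a bounded linear map into $L^2(m)^T$. We claim that the image of $\Theta$ contains $0$.

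If not, the Hahn--Banach theorem gives $f_0,\dots,f_{T-1}\in L^2(m)$ such that, with $f_k:=0$ for $k\ge T$,
\[
\int uf_0\,dm+\sum_{k<T}\int\theta_k(\alpha,\beta)\big(f_{k+1}(\alpha)-f_k(\beta)\big)\,dQ_k>0
\]
on all of $\Theta$. Choose each of $u,\theta_k$ equal to $1$ where the factor it multiplies is positive, and equal to $K$ elsewhere. Define terminating jets by $S_y(k):=\{f_k>y\}$ and $S'_y(k):=\{f_k<-y\}$ for $y>0$. By the layer-cake formula, the left side equals
\[
\int_0^\infty\big(\Out(S_y)-K\In(S_y)\big)\,dy+\int_0^\infty\big(\In(S'_y)-K\Out(S'_y)\big)\,dy .
\]
This is at most $0$ by reciprocity, a contradiction.

Take a tuple that is mapped to $0$, with values in $[1,K]$ everywhere, and set
\[
w_k(\alpha,\beta):=\theta_k(\alpha,\beta)\Big/\int\theta_k(\alpha,\beta')A(k)(\alpha,d\beta') .
\]
Then $\mu(k+1)F(k)=\mu'(k)=\mu(k)$. The measures $\mu(k)$ have densities in $[1,K]$ and a common total mass in $[1,K]$. Dividing them by this mass completes the proof.
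\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $x(k):=A(k:k_0)\one_{B_0}$ and $Y_k:=x(k)(Z_k)$. Then $Y_k$ is a reverse martingale with $Y_{k_0}\in\{0,1\}$. Since conditional expectation minimizes the mean square error, for $k_0\le k\le k_1$ we have
\begin{equation}\label{eq:energy}
\E[Y_k(1-Y_k)]=\sum_{j=k_0}^{k-1}\E(Y_j-Y_{j+1})^2\le\E(Y_{k_0}-Y_{k_1})^2\le\delta .
\end{equation}
The set $\{\frac14<x(k)<\frac34\}$ thus has $m$-measure at most $16\delta/(3p)\le\rho$. Every measure $A(k)(\alpha,\cdot)$ therefore gives it mass at most $1-\eps/2$.

Put $S(k):=\{x(k)>\frac12\}$, and condition on $Z_{k+1}$. If $|Y_{k+1}-\frac12|\le\frac18$, then $|Y_k-Y_{k+1}|\ge\frac18$ with conditional probability at least $\eps/2$. If $|Y_{k+1}-\frac12|>\frac18$, then a crossing forces $|Y_k-Y_{k+1}|\ge\frac18$. In both cases, the conditional probability of a crossing is at most $(128/\eps)\,\E[(Y_k-Y_{k+1})^2\mid Z_{k+1}]$. By \eqref{eq:energy}, $\sum_k\chi_k(S)\le128\delta/\eps$.

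We have $S(k_0)=B_0$. Among all predictors of $Y_{k_0}$ based on $Z_{k_1}$, the indicator of $S(k_1)$ has the least error probability, so that probability is at most $\delta$. Replacing $S(k_1)$ by $B_1$ thus adds at most $2\delta$ to the sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By the Markov property and martingale convergence, $\Pr(E\mid Z_k)=\Pr(E\mid Z_0,\dots,Z_k)\to\one_E$. We can therefore choose times $k_1<k_2<\cdots$ and sets $B_j$ with $\Pr(E\triangle\{Z_{k_j}\in B_j\})\le2^{-j}\delta_0$. Join consecutive sets by Lemma~\ref{lem:round}, and put $S(k):=B_1$ for $k<k_1$. Then $\sum_k\chi_k(S)<\infty$, so the flow is finite by \eqref{eq:chi}.

By the Borel--Cantelli lemma, $\one_{S(k)}(Z_k)$ is almost surely eventually constant, and its limit is $\one_E$. If $\Pr(E)>0$, then \eqref{eq:proper} gives $m(S(k))\ge\rho$ for large $k$. If also $\Pr(E)<1$, the same holds for the complements, and changing finitely many sets makes the jet proper.
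\end{proof}

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

Put $\nu_t:=\mu_0P_0\cdots P_{t-1}$. By (C1), $\nu_t$ has a density $g_t$ with respect to $\mu_t$. We use the constants
\[
\eta:=\frac1{8H},\qquad\zeta:=\frac1{32LH},\qquad z:=12\ln(2L),\qquad\lambda:=\frac z\zeta,\qquad\kappa:=\frac{\eta e^{-\lambda}}{4L^2}.
\]
They satisfy
\begin{equation}\label{eq:const}
\eta\ge4\zeta,\qquad z\ge1,\qquad e^{z/3}\ge16L^2,\qquad e^z\ge43L^4z\ge32L^3 .
\end{equation}
The aim is to prove that
\begin{equation}\label{eq:goal}
\nu_t(B)\ge\kappa e^{\lambda\mu_t(B)}\qquad\text{whenever }\mu_t(B)\ge\eta .
\end{equation}
The idea is that if a set nearly violates \eqref{eq:goal}, then $g_t$ is much larger on most of its complement, so a small inflow compensates for its losses. The difficulty is that entering mass may be concentrated on a very small set and leave again at once. We therefore discount mass until it has spread out, and we prove a stronger statement by induction.

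\medskip\noindent\textbf{Step 1: The inductive statement.}
A set $B_t$ at time $t$ determines sets at all earlier times by the rule
\[
B_j:=\{\alpha:F_j(\alpha,B_{j+1})>\tfrac12\}.
\]
For such a sequence, write $b_j:=\mu_j(B_j)$ and $N_j:=\nu_j(B_j)$, and let
\begin{gather*}
D_j:=\int_{B_j}F_j(\alpha,\bar B_{j+1})\,d\mu_j,\qquad
U_j:=\int_{\bar B_j}F_j(\alpha,B_{j+1})\,d\mu_j,\\
J_j:=\int_{\bar B_j}P_j(\alpha,B_{j+1})\,d\nu_j .
\end{gather*}
Then $b_{j+1}=b_j+U_j-D_j$. We set $D_{-1}:=0$.

Call a measure $\omega$ \emph{spread} at time $j$ if $\omega\le4H|\omega|\mu_j$. Sums of spread measures are spread. Define
\[
V_j:=\sup\Big\{|\omega|+\frac{|\xi|}{4L}:\ \omega,\xi\ge0,\ \ \omega\text{ spread at time }j,\ \ \omega+\xi\le\nu_j|_{B_j}\Big\}.
\]
This definition and (C1) give
\begin{equation}\label{eq:NV}
\frac{N_j}{4L}\le V_j\le N_j,\qquad N_{j+1}\ge\frac{N_j}{2L}.
\end{equation}
We shall prove that, for every $t$ and every set $B_t$ with $b_t\ge\eta$,
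\begin{equation}\label{eq:ind}
V_t\ge v_t:=\kappa\exp\big(\lambda(b_t+\tfrac23D_{t-1})\big).
\end{equation}
This implies \eqref{eq:goal} at time $t$. For $t=0,1$ we have $\nu_t\ge\mu_t/L$ and $b_t+D_{t-1}\le1$, so $V_t\ge\eta/(4L^2)=\kappa e^\lambda\ge v_t$.

\medskip\noindent\textbf{Step 2: Small exchanges.} We show that
\begin{equation}\label{eq:small}
D_t\le\zeta\quad\Longrightarrow\quad V_{t+1}\ge(1-4LHD_t)V_t+\frac{J_t}{4L}.
\end{equation}
Let $\omega,\xi$ be admissible for $V_t$. The measure $\omega':=(\omega P_t)|_{B_{t+1}}$ has mass at least $(1-4LHD_t)|\omega|\ge|\omega|/2$. By (C2) and (C3), $\omega'\le(H+H/2)|\omega|\mu_{t+1}$, so it is spread at time $t+1$.

For $\alpha\in B_t$, condition (C3) gives
\begin{equation}\label{eq:quarter}
F_t^1(\alpha,B_{t+1})\ge\tfrac14 .
\end{equation}
Hence $\omega'':=L^{-1}(\xi F_t^1)|_{B_{t+1}}$ has mass at least $|\xi|/(4L)$. It is at most $L^{-1}H|\xi|\mu_{t+1}$, so it is spread. Also $\omega''\le\xi P_t$.

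Finally, let $\xi'$ be the restriction of $(\nu_t|_{\bar B_t})P_t$ to $B_{t+1}$, which has mass $J_t$. The pair $(\omega'+\omega'',\xi')$ is admissible for $V_{t+1}$, and \eqref{eq:small} follows.

\medskip\noindent\textbf{Step 3: Large exchanges.} Suppose that \eqref{eq:goal} holds at time $j$. We show that
\begin{equation}\label{eq:large}
b_{j+1}+U_j+D_j\ge\eta+\zeta\quad\Longrightarrow\quad N_{j+1}\ge\frac\kappa{4L}\,e^{\lambda(b_{j+1}+U_j+D_j)} .
\end{equation}
By \eqref{eq:goal}, every set $B$, of any size, satisfies $\nu_j(B)\ge\kappa(e^{\lambda\mu_j(B)}-e^{\lambda\eta})$. Let $f:=F_j(\cdot,B_{j+1})$. The average of $\mu_j(f>y)$ over $y\in[0,\frac12]$ is
\[
2\int\min\{f,\tfrac12\}\,d\mu_j=b_j+2U_j=b_{j+1}+U_j+D_j .
\]
By (C1) and Jensen's inequality,
\[
N_{j+1}\ge\frac1L\int_0^{1/2}\nu_j(f>y)\,dy\ge\frac\kappa{2L}\big(e^{\lambda(b_{j+1}+U_j+D_j)}-e^{\lambda\eta}\big).
\]
Since $e^{\lambda\zeta}=e^z\ge2$, this proves \eqref{eq:large}.

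\medskip\noindent\textbf{Step 4: The induction.} Let $t\ge1$, assume \eqref{eq:ind} at times $t-1$ and $t$, and let $B_{t+1}$ satisfy $b_{t+1}\ge\eta$.

\smallskip\emph{Case 1: $U_t+D_t>\zeta$.} By \eqref{eq:NV}, \eqref{eq:large} and \eqref{eq:const},
\[
V_{t+1}\ge\frac\kappa{16L^2}e^{\lambda(b_{t+1}+U_t+D_t)}\ge\frac{e^{z/3}}{16L^2}\,v_{t+1}\ge v_{t+1}.
\]

In the remaining cases $U_t+D_t\le\zeta$, and therefore
\begin{equation}\label{eq:v}
b_t\ge\eta-\zeta>0,\qquad v_{t+1}=\kappa e^{\lambda(b_t+U_t-D_t/3)}\le\kappa e^{\lambda(b_t+\zeta)} .
\end{equation}

\emph{Case 2: $U_t+D_t\le\zeta$ and $U_{t-1}+D_{t-1}>2\zeta$.} Now \eqref{eq:large} applies with $j=t-1$. Together with \eqref{eq:NV} and \eqref{eq:v}, it gives
\[
V_{t+1}\ge\frac{N_t}{8L^2}\ge\frac\kappa{32L^3}e^{\lambda(b_t+2\zeta)}\ge\frac{e^z}{32L^3}\,v_{t+1}\ge v_{t+1}.
\]

\emph{Case 3: $U_t+D_t\le\zeta$ and $U_{t-1}+D_{t-1}\le2\zeta$.} Here $b_{t-1}\ge b_t-2\zeta$. Since $\eta\ge4\zeta$,
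\[
G:=\kappa e^{\lambda(b_{t-1}+\eta)}\ge e^zv_{t+1}.
\]
If $N_{t-1}\ge G/2$, then $V_{t+1}\ge N_{t-1}/(16L^3)\ge v_{t+1}$ by \eqref{eq:NV} and \eqref{eq:const}. So assume that $N_{t-1}<G/2$, and let
\[
E:=\{\alpha\notin B_{t-1}:\ g_{t-1}(\alpha)<G/(2\eta)\}.
\]
We claim that $\mu_{t-1}(E)<\eta$. Otherwise $\mu_{t-1}(E)=y\eta$ with $y\ge1$, and $\nu_{t-1}(B_{t-1}\cup E)<G(1+y)/2\le Gy$. But \eqref{eq:goal} shows that this mass is at least $Ge^{\lambda\eta(y-1)}\ge Gy$, because $\lambda\eta\ge1$.

We next bound the inflow $J_t$. Define
\[
\varphi(\alpha):=\int_{\bar B_t}F^1_{t-1}(\alpha,d\beta)\,F_t(\beta,B_{t+1}).
\]
By (C3), $\mu_{t-1}F_{t-1}^1\ge\frac78\mu_t$. By the definition of $B_t$, we have $F_t(\beta,B_{t+1})\le\frac12$ on $\bar B_t$. By (C2), $\varphi\le HU_t$. These three facts give, respectively,
\[
\int\varphi\,d\mu_{t-1}\ge\tfrac78U_t,\qquad
\int_{B_{t-1}}\varphi\,d\mu_{t-1}\le\tfrac12D_{t-1},\qquad
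\int_E\varphi\,d\mu_{t-1}\le\tfrac18U_t .
\]
Put $w:=\max\{U_t-\frac23D_{t-1},0\}$. The integral of $\varphi$ over the complement of $B_{t-1}\cup E$ is then at least $\frac34w$, and on that complement $g_{t-1}\ge G/(2\eta)=4HG$. By (C1),
\[
J_t\ge L^{-2}\int\varphi\,d\nu_{t-1}\ge\frac{3HGw}{L^2}.
\]
Since $\lambda=32LHz$, it follows from \eqref{eq:const} that
\begin{equation}\label{eq:gain}
\frac{J_t}{4L}\ge\frac{3He^z}{4L^3}\,w\,v_{t+1}\ge\lambda w\,v_{t+1}.
\end{equation}

It remains to bound the mass that stays. The set $B_t$ is non-empty by \eqref{eq:v}, so \eqref{eq:quarter} and (C2) give $b_{t+1}\ge1/(4H)=2\eta$. Hence $b_t\ge\eta$, and \eqref{eq:ind} applies to $B_t$. As $4LHD_t\le\frac18$, we have $1-4LHD_t\ge e^{-8LHD_t}\ge e^{-\lambda D_t/3}$. Using the identity in \eqref{eq:v},
\begin{equation}\label{eq:stay}
(1-4LHD_t)V_t\ge e^{-\lambda D_t/3}v_t=v_{t+1}\,e^{-\lambda(U_t-\frac23D_{t-1})}\ge(1-\lambda w)\,v_{t+1}.
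\end{equation}
Substituting \eqref{eq:gain} and \eqref{eq:stay} into \eqref{eq:small} gives $V_{t+1}\ge v_{t+1}$. This completes the induction and proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 5: From large sets to all sets.} By \eqref{eq:goal}, $\mu_t(g_t<\kappa)<\eta$. Hence, for every set $B$, conditions (C1)--(C3) give
\[
\nu_{t+1}(B)\ge\frac\kappa L\int_{\{g_t\ge\kappa\}}F_t^1(\alpha,B)\,d\mu_t
\ge\frac\kappa L\Big(\frac78-\eta H\Big)\mu_{t+1}(B)=\frac{3\kappa}{4L}\,\mu_{t+1}(B).
\]
Finally, $3\kappa/(4L)=3e^{-\lambda}/(128HL^3)\ge e^{-2\lambda}$ and $2\lambda=768\,LH\ln(2L)$. Since $\nu_0=\mu_0$, the proposition follows. \qed

\end{document}
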